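# The solutions selected by fixed-point and coordinate descent algorithms for regularized kernel methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the kernel matrix is singular, a kernel machine can have many optimal coefficient vectors, and a training algorithm selects one of them. In this paper, we determine how hard it is to predict this selection for hinge losses. The problem is PSPACE-complete for the fixed-point (Jacobi) algorithm and EXP-complete for cyclic coordinate descent (Gauss–Seidel). The second result holds for an ordinary support vector machine started from zero. It implies, with no unproved assumption, that no polynomial-time algorithm can tell which examples coordinate descent will retain as support vectors, although the training problem is solvable in polynomial time. We also show that approximating an iterate of coordinate descent is P-complete, even for positive definite kernel matrices of polynomial condition number and in the presence of rounding errors.

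## 1 Introduction

Training a kernel machine with convex empirical risk $f$ and kernel matrix $\mathbf K$ amounts to solving

$$\min_{c\in\mathbb R^\ell}\ f(\mathbf Kc)+\tfrac12c^T\mathbf Kc. \tag{1}$$

Dinuzzo (2010) derives two algorithms from one equation satisfied by optimal coefficients. The fixed-point algorithm updates all coefficients in parallel, while coordinate descent updates them in turn. He allows singular kernel matrices, and his conclusion for both algorithms is that cluster points are optimal.

This leaves a question. Can one tell *which* optimal vector each algorithm selects without running it, and does the answer depend on whether updates are parallel or sequential? We show that the two algorithms are complete for different complexity classes, PSPACE and EXP.

The closest results concern discrete or discontinuous algorithms. Predicting the vertex returned by the simplex method with Dantzig's rule is PSPACE-complete (Fearnley and Savani, 2015). Online gradient descent, with its discontinuous hinge-loss updates, can encode polynomial-space computations (Chatziafratis et al., 2019). Here the updates are Lipschitz continuous, decrease one convex quadratic, and converge linearly. We know of no earlier hardness theorem for their limits.

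Symmetric Hopfield networks can simulate general networks when a clock supplies energy (Orponen, 1996; Šíma et al., 2000), and we borrow this idea. Those networks have non-convex energies. Our main task is to amplify a signal under a convex one.

Our results also bear on parallelization across iterations. Linear recurrences, such as those arising from the square loss, can be evaluated in polylogarithmic depth (see, e.g., Jambulapati et al., 2024). Parallel evaluation of non-linear recurrences has been analyzed under stability assumptions (Gonzalez et al., 2025) and applied to optimization algorithms (Araújo et al., 2026). For coordinate descent with the hinge loss, we rule out polylogarithmic depth with polynomial work, unless P = NC.

After stating the results for each algorithm, we give the reformulation theorem that lets us program coordinate descent. Proofs are in the appendices.

## 2 Solution characterization

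We consider the losses $f(z)=C\sum_i(b_i-z_i)_+$, where $(x)_+=\max\{0,x\}$. Dinuzzo's equation is equivalent to $-c\in\partial f(\mathbf Kc)$. For these losses, it says that $c$ solves

$$\min_{c\in[0,C]^\ell}D(c),\qquad D(c)=\tfrac12c^T\mathbf Kc-b^Tc. \tag{2}$$

All solutions of (2) solve (1) and give the same predictor, but their supports may differ. One solution can be found in polynomial time (Kozlov et al., 1979).

**Definition 1 (Instance).** An *instance* consists of a positive semidefinite matrix $\mathbf K$ with positive diagonal, a vector $b$, a number $C>0$ and a starting point $c^0\in[0,C]^\ell$, all rational. It is *standard* if $b=(1,\dots,1)$ and $c^0=0$.

A standard instance is a support vector machine without offset, with the labels absorbed into $\mathbf K$.

**Definition 2 (Limit problem).** Given an instance and an index $i$, decide whether the limit $c^\infty$ of the algorithm satisfies $c_i^\infty\le1/3$ or $c_i^\infty\ge2/3$, under the promise that one of these holds.

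Both algorithms, (3) and (4) below, are known to converge linearly (Luo and Tseng, 1992; Wang and Lin, 2014). We need the rate in terms of bit size.

**Theorem 1.** *Let $\sigma$ be the bit size of $(\mathbf K,b,C)$ and, for (3), of the step size. From every starting point in the box, each algorithm converges to a solution $c^\infty$ of (2). For $p\ge1$, we have $\|c^k-c^\infty\|\le2^{-p}$ whenever $k\ge p\,2^{\mathrm{poly}(\sigma)}$.*

## 3 Fixed-point algorithms

Let $\Pi$ denote componentwise projection onto $[0,C]$. The fixed-point algorithm is

$$c^{k+1}=\Pi\big(c^k+\alpha(b-\mathbf Kc^k)\big). \tag{3}$$

The rational step size is part of the input and satisfies $0<\alpha\|\mathbf K\|_2\le3/2$.

**Theorem 2.** *The limit problem for algorithm (3) is PSPACE-complete.*

The upper bound holds because (3) is nonexpansive, so rounding errors only add up. Nonexpansiveness is also the obstacle to hardness, since a signal that has faded cannot be restored. We therefore store only the position of a token, as a unit vector, and move it by exponentially many small rotations with negligible total loss.

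## 4 Coordinate-wise iterative algorithms

A *sweep* of cyclic coordinate descent performs the updates

$$c_i\leftarrow\Pi\left(c_i+\frac{b_i-k_i^Tc}{k_{ii}}\right),\qquad i=1,\dots,\ell, \tag{4}$$

where $k_i$ is the $i$-th column of $\mathbf K$. Each update is an exact line search for $D$. We write $c^k$ for the vector after $k$ sweeps.

**Theorem 3.** *The limit problem for algorithm (4) is EXP-complete. It remains EXP-hard for standard instances on which the algorithm stops after finitely many sweeps with $c_i^\infty\in\{0,1\}$.*

Since P ≠ EXP, the following is immediate.

**Corollary 1.** *No polynomial-time algorithm decides whether a given example is a support vector of the solution returned by cyclic coordinate descent started from zero.*

The linear kernel with rational features suffices. Indeed, an $LDL^T$ factorization makes $\mathbf K$ a Gram matrix of rational vectors, once each pivot $p/q=pq/q^2$ is written as a sum of squares using the binary expansion of $pq$.

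### 4.1 Finite precision

Theorem 3 uses exact arithmetic and a singular matrix. The next result needs neither.

**Theorem 4.** *A monotone Boolean circuit of size $m$, with its input, can be transformed in logarithmic space into a standard instance, an index $i$, an integer $k\le\mathrm{poly}(m)$ and a tolerance $\nu\ge1/\mathrm{poly}(m)$ such that:*

1. *$\mathbf K$ is positive definite with condition number at most $\mathrm{poly}(m)$, and every number in the instance has $O(\log m)$ bits.*
2. *After $k$ sweeps, $c_i$ is within $1/10$ of the circuit's output, even if arbitrary errors of size at most $\nu$ are added to the arguments of $\Pi$.*

Thus approximating the $k$-th iterate, with $k$ in unary, is P-complete under these restrictions.

## 5 A reformulation theorem

A *queue network* has contents $q_1,\dots,q_n$ and latest increments $h_1,\dots,h_n$, all initially zero. In sweep $t=0,1,\dots$, for $i=1,\dots,n$ in turn, it sets

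$$q_i^{\rm new}=\Big(q_i+\mu_i+g_i[t=0]+\sum_{j\ne i}a_{ij}h_j\Big)_+,\qquad h_i=q_i^{\rm new}-q_i. \tag{5}$$

Here $[t=0]$ is an indicator. The increment $h_j$ comes from the current sweep if $j<i$, and from the previous sweep if $j>i$.

Put $\beta=1/(20n)$. We call the network *admissible* if it comes with rational vectors $u_i$, of norm at most $0.99$, such that

$$a_{ij}=\epsilon_{ij}-[j<i]\,\langle u_i,u_j\rangle,\qquad|\epsilon_{ij}|\le\beta^2.$$

**Theorem 5.** *From a rational admissible network and an integer $Q\ge1$, one can construct in polynomial time a standard instance in which $n$ coefficients of algorithm (4) follow (5), as long as the contents remain at most $Q$. If the network becomes constant, so do all coefficients. Errors of size $\nu\le1$ in the arguments of (4) produce errors of size at most $\ell\nu$ in the arguments of (5).*

The order of the updates thus turns a symmetric matrix into one-way connections. In Appendix B, we use these to build a clock and an amplifier, and then to simulate a Turing machine whose tape is held in the digits of the coefficients.

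## 6 Conclusions

The two algorithms solve the same convex problem, but predicting their limits is PSPACE-complete in one case and EXP-complete in the other. Unless P = NC, the trajectory of cyclic coordinate descent is also inherently sequential at finite precision.

These are worst-case results for specially built kernel matrices. Theorem 2 uses general margins and starting points, and we have not settled it for standard instances. Theorems 3 and 4 use the cyclic rule. The double sweep and randomized rules remain open.

## Appendix A

This appendix collects the known results that we use.

### Complexity classes and error bounds

EXP is deterministic time $2^{\mathrm{poly}}$. It strictly contains P, by the time hierarchy theorem. Evaluating monotone Boolean circuits is P-complete under logarithmic-space reductions (Goldschlager, 1977).

**Theorem 6** (Hoffman's bound; Schrijver, 1986, Theorem 10.5). *If the rational system $Ax\le d$ is feasible and $A$ has bit size $\sigma$, then every $x$ is within distance $2^{\mathrm{poly}(\sigma)}\|(Ax-d)_+\|$ of a solution.*

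**Theorem 7** (Cai and Furst, 1991, using Barrington, 1989). *For every language in PSPACE, each input determines a sequence of $2^{\mathrm{poly}}$ permutations of five points, whose terms are computable in polynomial time from the input and their index. Their product is the identity if the input is accepted, and a 5-cycle otherwise.*

### Rectified networks

A *rectified network* is a recursion $s^{j+1}=(Ws^j)_+$ in $\mathbb R^d$. We use a variant of the construction of Siegelmann and Sontag (1995).

**Lemma 1.** *From a one-tape binary Turing machine and its input, one can compute in polynomial time rational $W,s^0$ such that $s^j\in[0,2]^d$ and $s^j_1\in\{0,1\}$ for all $j$. Moreover, $s_1^j=1$ exactly when $j=3t$ and the machine is in its accepting state at time $t$.*

*Proof.* Let halting states keep moving without changing state. Encode the scanned cell and those to its right by $x=\sum_{i\ge0}a_i4^{-i}$, and the cells to its left by $y=\sum_{i\ge0}b_i4^{-i}$. Then $a_0=(2x-1)_+-(2x-2)_+$, and likewise for $b_0$. Writing a symbol $a$ and moving right or left gives, respectively,

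$$(x',y')=\big(4(x-a_0),\ a+y/4\big),\qquad(x',y')=\big(b_0+(x-a_0+a)/4,\ 4(y-b_0)\big).$$

These values lie in $[0,4/3]$.

Use three layers in a cycle. The first holds $x$, $y$ and the state indicators. The second copies them and forms the four rectified terms that give $a_0,b_0$. For each instruction, let $\rho$ count how many of its two conditions, on state and symbol, fail. This is affine in the second layer. The third layer holds $(1-\rho)_+$, $(x'-2\rho)_+$ and $(y'-2\rho)_+$ for each instruction, and sums of these give the next first layer. Passing a constant $1$ along with the data makes all the maps linear. ∎

## Appendix B

### Proof of Theorem 1

Fix which coordinates of some minimizer equal $0$, equal $C$, or lie in between. The optimality conditions for this pattern define a nonempty rational polytope of minimizers. A vertex $c^*$ has polynomial bit size. With $g=\mathbf Kc^*-b$,

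$$\Delta(c):=D(c)-D(c^*)=\tfrac12(c-c^*)^T\mathbf K(c-c^*)+g^T(c-c^*).$$

Both terms are nonnegative on the box. The minimizers are therefore the points of the box with $\mathbf K(c-c^*)=0$ and $g^T(c-c^*)=0$. Since $\Delta\le2^{\mathrm{poly}(\sigma)}$ on the box, Theorem 6 bounds the squared distance to this set by $H_1\Delta(c)$. Here and below, $H_j\le2^{\mathrm{poly}(\sigma)}$.

Let $c'$ follow $c$ after one step of (3) or one sweep of (4). Then

$$\Delta(c)-\Delta(c')\ge\|c'-c\|^2/H_2,$$

with $H_2=4\alpha$ or $H_2=2/\min_ik_{ii}$. Moreover, $D$ plus the indicator of the box has a subgradient at $c'$ of norm at most $H_3\|c'-c\|$. For (3), it is $(\mathbf K-\mathbf I/\alpha)(c'-c)$. For (4), it is the strict upper triangle of $\mathbf K$ applied to $c'-c$.

Convexity gives $\Delta(c')\le H_3\|c'-c\|\sqrt{H_1\Delta(c')}$, and hence

$$\Delta(c')\le H_1H_2H_3^2\big(\Delta(c)-\Delta(c')\big).$$

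Thus $\Delta$ decreases by a factor $1-2^{-\mathrm{poly}(\sigma)}$ per iteration. Summing $\|c^{k+1}-c^k\|\le\sqrt{H_2\Delta(c^k)}$ proves the claim. ∎

### Proof of Theorem 2

For membership, run the $k=2^{\mathrm{poly}}$ steps that give accuracy $1/16$ in Theorem 1, rounding each iterate to within $1/(20k)$. The map (3) is nonexpansive, so the accumulated error is at most $1/20$. Only one iterate and a counter are stored.

We prove hardness in four steps.

**Step 1: a sequence of hyperplanes.** Take the permutations of Theorem 7. Put a token at point $1$ and add a sixth point, the *hole*. A *move* carries the content of a point $i$ to the hole $j$ and leaves the hole at $i$. A transposition takes three moves. After padding with idle moves, we have $H=2^{\mathrm{poly}}$ moves, each computable from its index in polynomial time. The token ends at $1$ exactly when the input is accepted.

Let $\delta=2^{1-n}$, and split each move into phases $\theta=0,\delta,\dots,1$. To a phase associate the normal

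$$a=(1-\theta)e_j-\theta e_i\in\mathbb R^6$$

and a unit vector $r\ge0$ orthogonal to $a$. If the token is being moved, $r$ is the normalization of $(1-\theta)e_i+\theta e_j$. Otherwise, $r$ is the basis vector at the token's position. During an idle move, keep $a=e_j$.

**Step 2: the memory.** Let $\omega_0=2^{-n}$ and $\omega_l=2^{-l}$ for $1\le l\le n$. In each phase, we can write $a_i=\sum_l(2\chi_{il}-1)\omega_l$ with bits $\chi_{il}$. For small $\varepsilon>0$, consider these equations in nonnegative variables $v=(m,y,y',s,s')$, where $m\in\mathbb R^6$:

$$y_{il}+y'_{il}=\varepsilon m_i,\qquad \sum_{i,l}\omega_l(y_{il}-y'_{il})=0,$$

$$y_{il}+s_{il}=3\varepsilon\chi_{il},\qquad y'_{il}+s'_{il}=3\varepsilon(1-\chi_{il}).$$

Their solutions correspond exactly to the vectors $m\in[0,3]^6$ with $m\perp a$, and all other variables are at most $3\varepsilon$. After scaling, write the equations as $Bv=d$ with $\|B\|_2\le1$. Only $d$ depends on the phase.

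Identify vectors of $\mathbb R^6$ with their extensions by zeros. Start from $v=e_1$, and in each phase make at least $U$ steps of

$$v\leftarrow\big(v-B^T(Bv-d)\big)_+. \tag{6}$$

We claim that the parameters can be chosen so that $\|v-r\|\le1/10$ throughout.

Both $0$ and $2r$ are within $O(\varepsilon\sqrt n)$ of fixed points of (6). By nonexpansiveness, $\|v\|$ and $\|v-2r\|$ grow by at most $O(\varepsilon\sqrt n)$ during a phase. While $\|v\|\le2$, Theorem 1 applies with $C=3$. It gives $U=2^{\mathrm{poly}(n,\log(1/\varepsilon))}$ such that each phase ends within $\varepsilon$ of a solution.

Suppose that $r$ then changes to $r'\ne r$. The component of that solution in the plane of $e_i,e_j$ is parallel to $r$. Since $\langle r,r-r'\rangle=O(\delta^2)$,

$$\|v-2r'\|^2-\|v-2r\|^2=4\langle v,r-r'\rangle=O(\delta^2+\varepsilon).$$

Summing over the $O(H/\delta)$ phases, and using the parallelogram law, we obtain

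$$\|v-r\|^2=\tfrac12\big(\|v\|^2+\|v-2r\|^2\big)-1=O\big(H\delta+H\varepsilon\sqrt n/\delta\big).$$

Choose first $\delta$, then $\varepsilon$, small enough. Both have polynomial bit size, and the claim follows by induction.

**Step 3: the controller.** Assign phase number $\lfloor\tau/U\rfloor$ to each integer $\tau\in[0,T]$, where $\tau=T$ starts the last phase. The vector $d$ is computable from $\tau$ by a polynomial-size circuit of affine maps and positive parts. Indeed, the leading digit of an integer $0\le x<2^{j+1}$ is $(x-2^j+1)_+-(x-2^j)_+$, and $(1-x-y)_+$ is a NOR gate.

Arrange the circuit in layers, each of which copies the preceding layer and adds one gate:

$$z^0=\tau,\qquad z^j=\big(A_j(z^{j-1})\big)_+\quad(1\le j\le L),\qquad d=A_{L+1}(z^L).$$

The maps $A_j$ are affine. By the identity $(x)_+=x+(-x)_+$, we may reverse any gate and adjust the later maps. We may therefore assume that all arguments of positive parts are nonnegative when $\tau=T$.

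**Step 4: a single convex problem.** For a large integer $\Omega$, use the variables $c=(\Omega^{L+1}\tau,\Omega^Lz^1,\dots,\Omega z^L,v)$ and the bound $C=\Omega^{L+1}T$. Up to an additive constant, let

$$D=-\Omega^{2L+2}\tau+\tfrac12\sum_{j=1}^L\Omega^{2(L+1-j)}\|z^j-A_j(z^{j-1})\|^2+\tfrac12\|Bv-A_{L+1}(z^L)\|^2.$$

From now on, implicit constants are at most $2^{\mathrm{poly}}$ and independent of $\Omega$. The Hessian in the variables $c$ is

$$\mathbf K=\mathrm{diag}(0,\mathbf I,B^TB)+O(\Omega^{-1}).$$

It is positive semidefinite with positive diagonal, and $\alpha=1$ is allowed. Start from $\tau=0$, the corresponding circuit values, and $v=e_1$. As long as $\tau,z^j,v$ are $O(1)$, algorithm (3) performs (6) with $d=A_{L+1}(z^L)$, together with

$$\tau\leftarrow\min\{T,\tau+1+O(\Omega^{-2})\},\qquad z^j\leftarrow\big(A_j(z^{j-1})+O(\Omega^{-2})\big)_+.$$

Without the error terms, this is the process of Step 2, delayed by $L$ steps. Errors add up in $\tau$, grow by a factor $2^{\mathrm{poly}}$ through the layers, and add up in $v$. By induction, they remain $O(\Omega^{-2})$ until time $T'=T+L+2$. In particular, $\tau=T$ exactly from time $T+1$ to time $T'$.

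Let $c^*$ consist of $\tau=T$, the exact circuit values, and the solution of the last phase with $m=r$. All squares in $D$ vanish there, so $c^*$ is a minimizer. Let $E_t$ be the distance between the blocks $(\Omega^Lz^1,\dots,\Omega z^L)$ of $c^t$ and $c^*$. The corresponding rows of $\mathbf I-\mathbf K$ are $O(\Omega^{-1})$. Hence

$$E_{T+1}=O(\Omega^L),\qquad E_{t+1}\le O(\Omega^{-1})(E_t+1)\quad(T<t<T'),$$

and so $E_{T'}=O(\Omega^{-1})$.

For a suitable $\Omega=2^{\mathrm{poly}}$, we get $\|c^{T'}-c^*\|\le1/4$. By nonexpansiveness, $\|c^\infty-c^*\|\le1/4$. The coordinate $m_1$ of the limit therefore decides acceptance. ∎

### Proof of Theorem 5

Take an orthonormal basis, whose elements we call *wires*. It consists of the coordinate vectors of the space containing the $u_i$, a wire $e_{ij}$ for each ordered pair $i\ne j$, and private wires $p_{i1},\dots,p_{i4}$ for each $i$. Queue $i$ is represented by the example

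$$x_i=u_i+\sum_{j\ne i}\big(\beta e_{ij}-\beta^{-1}\epsilon_{ji}e_{ji}\big)+\theta_i\sum_{l=1}^4p_{il}.$$

Choose $\theta_i>0$ so that $\|x_i\|=1$. Since $0.99^2+2n\beta^2<0.99$, the number $\theta_i^2$ is rational and lies in $[1/400,1/4]$.

Each wire $e$ has a *level* $\lambda_e$, with $|\lambda_e|\ge\Lambda:=2nQ$, and a *reset example* $e/\lambda_e$. Call $p_{i3}$, $p_{i4}$ and the $e_{ij}$ with $j>i$ the *late wires of $i$*. Order the examples as follows:

1. First come the reset examples of all wires that are not late.
2. Then come $x_1,\dots,x_n$, each followed immediately by the reset examples of its late wires.

Let $\mathbf K$ be the Gram matrix, let $C=\lceil2\max_e\lambda_e^2\rceil$, and let $w$ be the sum of the examples weighted by their coefficients.

An update of the reset example of $e$ sets its coefficient to

$$\lambda_e^2-\lambda_e\sum_iq_i\langle x_i,e\rangle\in[\lambda_e^2/2,\ 3\lambda_e^2/2].$$

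There is no clipping, so afterwards $\langle w,e\rangle=\lambda_e$. Put $w^*=\sum_e\lambda_ee$. When $x_i$ is updated in a sweep $t\ge1$, the contributions to $\langle x_i,w-w^*\rangle$ are as follows.

- The space of the $u_i$ contributes $\sum_{j<i}\langle u_i,u_j\rangle h_j$.
- The wire $e_{ij}$ contributes $-\epsilon_{ij}h_j$, because $j$ has been updated since its last reset and $i$ has not.
- The wires $e_{ji}$ and $p_{il}$ contribute nothing, because they have not been touched since their last reset.

The argument of $\Pi$ is therefore

$$q_i+1-\langle x_i,w^*\rangle+\sum_{j\ne i}a_{ij}h_j.$$

In sweep $0$, the late wires of $i$ have not yet been reset. This adds $\sum_e\lambda_e\langle x_i,e\rangle$, summed over those wires.

Give all non-private wires level $\Lambda$. Choose the levels of $p_{i3},p_{i4}$ so that the added term equals $g_i$. Then choose those of $p_{i1},p_{i2}$ so that $1-\langle x_i,w^*\rangle=\mu_i$. Each condition has the form $\theta_i(\lambda+\lambda')=v$ with $v$ rational, and is met by

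$$\theta_i\lambda=|v|+\Lambda,\qquad\theta_i\lambda'=v-|v|-\Lambda.$$

This yields (5), and all Gram entries are rational. The reset coefficients are functions of the contents, so they become constant when the contents do.

Finally, an error of size $\nu\le1$ in a reset causes no clipping, since $\lambda_e^2\ge4$. It shifts that wire by at most $\nu$ until the next reset. The total error in an argument of (5) is thus at most $\ell\nu$. ∎

### Simulation of rectified networks

**Lemma 2.** *Let $M=2^J$, and let a rational rectified network satisfy $s^j\in[0,7]^d$ for $j<M$. In time polynomial in $J$ and the size of $(W,s^0)$, one can construct an admissible queue network and a bound on its contents. The queue network eventually becomes constant, with its last queue holding $\max_{j<M}s^j_1$.*

*Proof.* One step will take a *period* of $P=2N+2$ sweeps, called phases $0,\dots,P-1$. The integer $N$ is chosen below.

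**Step 1: the clock.** A *signal* is a linear combination of $[t=0]$ and the increments of queues already constructed. It can be fed to any later queue.

Let $\pi$ be a $\{0,1\}$-valued signal whose pulses are more than $m$ sweeps apart, where $m\ge1$. Add two queues with inputs $m\pi_t-1$ and $(m+1)\pi_t-1$, and call their increments $h,h'$. At a pulse, they rise to $m-1$ and $m$. They then lose one unit per sweep until empty. Therefore

$$\pi_t+h_t-h'_t=\pi_{t-m}. \tag{7}$$

Start from the signal $[t=0]$. For $j=1,\dots,J$, add to the current signal its delay by $2^{J-j}P$. The result has pulses at $0,P,\dots,(M-1)P$. Delaying it by $1,\dots,P-1$ gives the indicator of each phase during the first $MP$ sweeps. Afterwards, all clock queues are empty. The clock has $2(J+P-1)$ queues in $J+1$ levels, and each level depends only on earlier ones.

**Step 2: the amplifiers.** For each of the $d$ components, add queues in the order

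$$X_0,Y_0,Z_0,X_1,\dots,Y_{N-1},Z_{N-1},X_N.$$

Interleave the $d$ lists so that every $X_0$ precedes every $X_N$. Each list has its own copy of $\mathbb R^4$. According to their letter, its queues receive the vectors

$$u_X=\tfrac{0.99}2(1,1,1,1),\qquad u_Y=0.99\,(1,0,0,0),\qquad u_Z=\tfrac{0.99}2(1,-1,-1,-1).$$

Within a list, set $a_{ij}=-\langle u_i,u_j\rangle$ for $j<i$. With $\kappa=0.99^2$, the squared norms are $\kappa$, and

$$\langle u_X,u_Y\rangle=\langle u_Y,u_Z\rangle=\kappa/2,\qquad\langle u_X,u_Z\rangle=-\kappa/2.$$

Each amplifier queue receives the input $-9(n+1)$, where $n$ is the total number of queues. The clock cancels this input during the queue's *open* phases:

| Queue | Open phases |
|---|---|
| $X_0$ | $0$ |
| $X_r$, $r\ge1$ | $2r-1,\ 2r$ |
| $Y_r$ | $2r+1$ |
| $Z_r$ | $2r+2,\dots,2N$ |

The calculation below keeps all amplifier contents below $8$, and coefficients between amplifier queues have modulus at most $1$. Hence a queue that is not open is emptied.

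Suppose that $X_r$ holds $x$ after phase $2r$, where $r<N$. During the next two phases, $Z_0,\dots,Z_{r-1}$ do not move, because nothing before them in the list moves.

- In phase $2r+1$, $X_r$ empties. Then $Y_r$ rises to $y=\kappa x/2$, and $X_{r+1}$ rises to $\kappa x-\kappa y/2\ge0$.
- In phase $2r+2$, $Y_r$ empties. Then $Z_r$ rises to $z=\kappa y/2$, and $X_{r+1}$ gains $\kappa y/2+\kappa z/2$.

Thus $X_{r+1}$ ends at

$$\gamma x,\qquad\gamma=\kappa+\kappa^3/8>1.09. \tag{8}$$

The whole list multiplies its input by $G=\gamma^N$. In phase $2N+1$, all its queues empty.

**Step 3: feedback and output.** Connect the queues $X_N$ to the queues $X_0$ by the matrix $-W/G$, and give the queues $X_0$ the additional input $[t=0]s^0/G$. If the queues $X_N$ hold $s^j$, their increments in phase $2N+1$ are $-s^j$. In the next sweep, the queues $X_0$ rise to $(Ws^j)_+/G$. By (8) and induction, the queues $X_N$ hold $s^j$ after phase $2N$ of period $j$.

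Add a last queue whose only input is minus the increment of the first component's $X_N$. During period $j$, its content changes from $q$ to $(q-s_1^j)_++s_1^j=\max\{q,s_1^j\}$. After $MP$ sweeps, it holds the required value and the network is constant.

**Step 4: admissibility.** Choose $N$ so that $\max|W_{ij}|/G\le\beta^2$. Since $n=O(dN+J)$, it suffices to take $N$ logarithmic in $d+J+\max|W_{ij}|$. Put $u_i=0$ outside the amplifiers.

Regard all amplifiers as one level after the clock, and the output as a final level. Multiply the contents of the level $j$ places before the output by $\Omega^j$, and scale its $\mu_i,g_i$ likewise. Coefficients within a level are unchanged. Those between levels are divided by at least $\Omega$. For a suitable $\Omega$ of polynomial bit size, the network is admissible, and its contents are at most $\Omega^{J+2}(MP+8)$. ∎

### Proof of Theorem 3

By Theorem 1, exponentially many sweeps suffice to solve the limit problem. Each update multiplies a common denominator of the coefficients by a fixed integer of polynomial bit size. Exact simulation therefore takes exponential time.

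Conversely, every language in EXP is decided by a one-tape binary machine in $2^{\mathrm{poly}}$ steps. Apply Lemma 1, then Lemma 2 with $M$ greater than three times this bound, and then Theorem 5. This takes polynomial time. On the resulting standard instance, coordinate descent stops with the output coefficient equal to $1$ if the machine accepts, and to $0$ otherwise. ∎

### Proof of Theorem 4

We first build a rectified network that tolerates errors. One component $o$ copies itself and starts at $1$. True and false circuit inputs have values $o$ and $0$. A gate with input values $v,v'$ and threshold $\theta\in\{1,2\}$ has two components, initially zero, with updates

$$\big(3(v+v'-\theta o)+2o\big)_+,\qquad\big(3(v+v'-\theta o)+o\big)_+.$$

The gate's value is their difference. Component $1$ copies the value of the output gate. With $M=m+2$, monotonicity shows that $\max_{j<M}s_1^j$ is the circuit's output.

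Allow errors of size $\varepsilon\le1/(100M)$ in each component, initially and at each step. Then $|o-1|\le0.01$. By induction, every gate value is within $0.03$ of its exact value. Indeed, the two exact arguments are both at least $1$ or both at most $-1$, and they are perturbed by less than $1$. The new value is therefore within $2\varepsilon$ of $o$ or of $0$, as appropriate. All components stay below $7$.

Now apply the construction of Lemma 2 with a simpler clock. Use (7) to delay $[t=0]$ separately by $1,\dots,k-1$, where $k=MP$, and sum these signals to obtain the phase indicators. There are now only three levels, and $N=O(\log m)$. All data of the queue network have polynomial magnitude and a common denominator of polynomial magnitude. The formulas in the proof of Theorem 5 then give $O(\log m)$-bit entries, computable in logarithmic space.

Suppose that (4) is run with errors of size $\nu_0$. By Theorem 5, the queues suffer errors of size at most $\ell\nu_0$, also after undoing the scaling. The clock queues are mutually independent, so their contents are wrong by at most $k\ell\nu_0$. The amplifier inputs therefore have errors of size $\eta\le\mathrm{poly}(m)\nu_0$, and queues that are not open still empty exactly.

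In phases $2r+1$ and $2r+2$, the increments of $Z_0,\dots,Z_{r-1}$ satisfy

$$|h_{Z_j}|\le\eta+\sum_{i<j}|h_{Z_i}|.$$

Thus $Y_r$, $Z_r$ and $X_{r+1}$ receive extra inputs of size at most $2^N\eta$, and (8) holds with error at most $5\cdot2^N\eta$. Since all amplifiers empty at the end of each period, a period simulates one step with error

$$\varepsilon\le6NG2^N\eta\le\mathrm{poly}(m)\nu_0.$$

The output queue's update is $1$-Lipschitz in its content, so it accumulates a further error of at most $\mathrm{poly}(m)\nu_0$. For a suitable $\nu_0=1/\mathrm{poly}(m)$, the bounds on the contents persist by induction, and the final output is correct to within $1/10$.

Finally, replace $\mathbf K$ by $\mathbf K+\lambda\mathbf I$. On the box, this changes an argument of (4) by at most

$$\lambda\left(\frac C{k_{ii}}+\frac{|1-k_i^Tc|}{k_{ii}^2}\right)\le\mathrm{poly}(m)\lambda.$$

Choose $\lambda=1/\mathrm{poly}(m)$ so that this is at most $\nu_0/2$, and take $\nu=\nu_0/2$. The new matrix is positive definite with polynomial condition number. ∎
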